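# Asymptotic optimality of least-squares cross-validation for conditional intensities of stationary point processes

Claude

*Autonomous unpublished manuscript*

A stationary point process with a square integrable conditional intensity is observed once, in a growing cube. It is proven that least-squares cross-validation is almost surely asymptotically optimal, on the scale of error per unit volume, among bounded, local and otherwise arbitrary estimators. A growth condition links their number, range and bound. For uniformly bounded estimators this condition is already sharp for the Poisson process, and no mixing, Markov or smoothness assumption is needed. One cross-validated estimator is shown to be strongly consistent in $L^1$ for every stationary process of finite intensity that has a conditional intensity. For every ergodic Cox process with finite second moment and positive Bayes error, the same estimator asymptotically matches the Bayes estimator.

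conditional intensity * Cox processes * cross-validation * empirical Bayes * Gibbs processes * universal consistency

## 1. Introduction

Let $X_1,X_2,\ldots$ be the points of a stationary point process $N$ on $\mathbb R^d$ that fall in the cube $W_s=[0,s)^d$. An estimator $\hat\lambda_h(x;N)$ uses these points to assign an intensity to each location $x$. The index $h$ may be the bandwidth of a kernel estimator, the parameter of an interaction model, or the weights of a neural network. The least-squares cross-validation score is

$$\mathrm{CV}(h)=\int_{W_s}\hat\lambda_h(x;N)^2\,dx-2\sum_i\hat\lambda_h(X_i;N-\delta_{X_i}). \tag{1.1}$$

We study what is achieved by minimizing (1.1) when the dependence between the points is unknown.

Brooks and Marron (1991) treated kernel estimators for a Poisson process with intensity $c\alpha(x)$ on a fixed interval, where $\alpha$ has two continuous derivatives and $c\to\infty$. They showed that the cross-validation bandwidth is almost surely asymptotically optimal, as Stone (1984) had shown for densities. Diggle (1985) posed the smoothing problem for a stationary Cox process, and Diggle and Marron (1988) identified his selector with cross-validation. In that model the best estimator is in general nonlinear and depends on the unknown law. Selection methods for general point processes have been proposed by Cronie and van Lieshout (2018) and by Cronie, Moradi and Biscio (2021); see also Jansson and Cronie (2024).

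Two lines of work come closest to ours. The first is inference for Gibbs processes. Coeurjolly, Dereudre, Drouilhet and Lavancier (2012) and Dereudre and Lavancier (2017) proved consistency without mixing, within a fixed parametric family to which the ergodic theorem can be applied. Csiszár and Talata (2006) allowed growing families for lattice fields, using the Markov property. The second line is empirical Bayes estimation. Robbins (1956) learned the Bayes rule from independent mixed Poisson counts, and Karr (1985) studied the corresponding problem for independent copies of a Cox process. Weissman et al. (2005) and Sivaramakrishnan and Weissman (2008) constructed universal denoisers for one long discrete-time signal, and Batson and Royer (2019) trained denoisers by leaving out pixels. These methods require the noise to be independent given the signal. Our result for Cox processes is a continuum counterpart of universal denoising.

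In this paper we show that cross-validation needs neither a fixed family, nor a Markov property, nor independent noise. Its target is the conditional intensity of $N$. Suppose that this is square integrable, and that there are $M$ uniformly bounded candidates of range $r$. Then cross-validation is almost surely optimal, per unit volume, provided that

$$r^d\log(sM)=o(s^d).$$

This condition cannot be relaxed to $O(s^d)$ even for a homogeneous Poisson process. Thus dependence does not reduce the number of estimators that can be compared. The families may be large enough to approximate every conditional intensity. This yields an estimator that is strongly consistent for every stationary process of finite intensity having a conditional intensity. We know of no earlier estimator with this property.

The difficulty is that the ergodic theorem has no rate, so a union bound over a growing family is unavailable. There is also no evident martingale, since a leave-one-out estimate looks in all directions. We use a covering argument of the kind introduced by Wiener (1939), randomized so that one added point rarely changes the cube chosen at its location. The randomization is borrowed from the exponential mechanism of McSherry and Talwar (2007) and the sparse vector technique (Dwork and Roth, 2014). The idea of proving deviation bounds through a stable selection appears in Bassily et al. (2016) and Steinke and Ullman (2017), for independent data.

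Section 2 describes the model, and Section 3 states the results. The main theorem is proven in Section 4 and the others in Section 5.

## 2. The stationary conditional intensity model

A pattern is a locally finite counting measure on $\mathbb R^d$. We write $|x|$ for the maximum norm and $\tau_x$ for the shift that moves $x$ to the origin. All functions are assumed to be jointly measurable.

Let $Z$ be a random element of a space on which the shifts act measurably. It may represent covariates or a latent field, or it may be absent. We assume throughout that $(N,Z)$ is stationary, that $E N(W_1)<\infty$, and that $N$ has a *conditional intensity* given $Z$. This is a field $\lambda(x)=\ell(\tau_xN,\tau_xZ)\ge0$ such that

$$E\sum_{x\in N}u(x,N-\delta_x,Z)=E\int u(x,N,Z)\,\lambda(x)\,dx \tag{2.1}$$

for all $u\ge 0$. By linearity, (2.1) also holds for bounded $u$ with bounded support in $x$. Note that $E\lambda(0)=EN(W_1)$. Informally, $\lambda(x)\,dx$ is the probability of a point in $dx$ given $Z$ and all the other points.

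When $Z$ is absent, $\lambda$ is the Papangelou intensity. Then (2.1) is the equation of Georgii (1976) and Nguyen and Zessin (1979) that characterizes Gibbs processes. The interactions may have any order and infinite range, and there may be a phase transition. Rigid patterns, such as a randomly shifted lattice, have no conditional intensity and are excluded.

Suppose next that $N$ is a Cox process, so that given $Z$ it is Poisson with intensity $\Lambda(x)=\ell(\tau_xZ)$. The Mecke formula (Last and Penrose, 2018, Chapter 4) is (2.1) with $\lambda=\Lambda$. Conditioning on $N$ shows that (2.1) also holds with $Z$ absent and with

$$\lambda^*(x)=E[\Lambda(x)\mid N] \tag{2.2}$$

in place of $\lambda$. So the Papangelou intensity of a Cox process is the Bayes estimator of its random intensity.

We let $s\to\infty$ through the integers. Two standard facts about a stationary field $Y\ge0$ with $EY(0)<\infty$ will be used (Wiener, 1939; Kallenberg, 2002, Chapter 10).

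*Ergodic theorem.* The averages $s^{-d}\int_{W_s}Y$ converge almost surely to a limit with mean $EY(0)$. The limit is constant in the ergodic case.

*Maximal theorem.* The variable $Y^*=\sup_{t\geq 1}(2t)^{-d}\int_{|x|\le t}Y$ is almost surely finite, and $\|Y^*\|_2\le A\|Y(0)\|_2$ with $A$ depending only on $d$.

## 3. Asymptotic optimality of cross-validation

For each $s$, let $\{\hat\lambda_h:h\in H_s\}$ be a finite family of estimators. Each $\hat\lambda_h(x;\varphi)$ is defined for $x\in W_s$ and depends on the pattern $\varphi$ only through its restriction to $W_s$. Functions of the pattern may also depend on $Z$. We suppress this in the notation, and $Z$ is always shifted along with the pattern. Define

$$\mathrm{ISE}(h)=\int_{W_s}[\hat\lambda_h(x;N)-\lambda(x)]^2\,dx,\qquad \mathrm{MISE}(h)=E\,\mathrm{ISE}(h).$$

Let $\hat h_o$ and $\hat h_{cv}$ be minimizers over $H_s$ of ISE and CV. Put $k(t)=\min(1,t^{-d-1})$. The assumptions are as follows.

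(a) There are numbers $r_s\ge1$ and nondecreasing numbers $b_s\ge1$ such that, for all $h\in H_s$ and all $x,y,\varphi$,
$$0\le\hat\lambda_h(x;\varphi)\le b_s,\qquad |\hat\lambda_h(x;\varphi+\delta_y)-\hat\lambda_h(x;\varphi)|\le b_s\,k(|x-y|/r_s).$$

(b) $E\lambda(0)^2<\infty$.

(c) $b_s^3\,r_s^d\log(s\,\#H_s)=o(s^d)$.

Assumption (a) holds for any estimator with values in $[0,b_s]$ that uses only the points within distance $r_s$ of $x$. It need not be linear, continuous or translation equivariant, so edge corrections are allowed. If $b_s$ and $r_s$ grow logarithmically, (c) permits $\exp(s^{d-\delta})$ estimators for any $\delta>0$.

**Theorem 1.** *If* (a), (b) *and* (c) *hold, then*

$$\frac{s^d+\mathrm{ISE}(\hat h_{cv})}{s^d+\mathrm{ISE}(\hat h_o)}\to1\quad a.s.\quad as\ s\to\infty. \tag{3.1}$$

*In particular, $\mathrm{ISE}(\hat h_{cv})/\mathrm{ISE}(\hat h_o)\to1$ almost surely on the event $\liminf s^{-d}\,\mathrm{ISE}(\hat h_o)>0$.*

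When the best error per unit volume tends to zero, (3.1) gives consistency and does not compare rates. It therefore does not contain the fixed-interval theorem of Brooks and Marron.

The next result shows that the dependence of (c) on $r_s$, $\#H_s$ and $s$ is sharp. We make no such claim for the power of $b_s$.

**Theorem 2.** *Let $N$ be a Poisson process with intensity* 1. *Let $1\le r_s\le s$ and integers $M_s\ge2$ satisfy*
$$\liminf s^{-d}r_s^d\log(sM_s)>0.$$
*Then there are families with $\#H_s\le M_s$, satisfying* (a) *with $b_s=2$, for which $\mathrm{ISE}(\hat h_o)=0$ and $\limsup s^{-d}\,\mathrm{ISE}(\hat h_{cv})>0$ almost surely.*

We now give one family that serves for all processes. For large $s$, let $m=m_s$ be the largest power of two with $2^{(2m^2)^d}\le s^{1/2}$. Divide $x+[-m,m)^d$ into half-open cubes of side $1/m$. The *context* $\kappa(x;\varphi)$ records which of these cubes contain a point of $\varphi$ lying in $W_s$. There are at most $s^{1/2}$ contexts.

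Let $H_s$ consist of all maps $h$ from contexts to the grid $\{0,1/m,2/m,\ldots,m\}$, and put $\hat\lambda_h(x;\varphi)=h(\kappa(x;\varphi))$. Define

$$n(\kappa)=\#\{i:\kappa(X_i;N-\delta_{X_i})=\kappa\},\qquad V(\kappa)=\{x\in W_s:\kappa(x;N)=\kappa\},$$

and let $v(\kappa)$ be the volume of $V(\kappa)$. Then

$$\mathrm{CV}(h)=\sum_\kappa\,[v(\kappa)h(\kappa)^2-2n(\kappa)h(\kappa)].$$

Hence, when $v(\kappa)>0$, the cross-validated estimator equals on $V(\kappa)$ a grid point nearest to $n(\kappa)/v(\kappa)$. Call this estimator $\hat\lambda^s$.

**Theorem 3.** *Let $N$ be any stationary point process with finite intensity and with a Papangelou intensity $\lambda$. Then*

$$s^{-d}\int_{W_s}|\hat\lambda^s-\lambda|\to0\quad a.s. \tag{3.2}$$

*If $E\lambda(0)^2<\infty$, then also*

$$s^{-d}\int_{W_s}(\hat\lambda^s-\lambda)^2\to0\quad a.s.\ and\ in\ mean. \tag{3.3}$$

For Cox processes, these theorems give optimality in the ratio sense. The comparison can be made within a given family or against all estimators.

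**Corollary.** *Let $N$ be a Cox process with $(N,Z)$ ergodic, $E\Lambda(0)^2<\infty$ and $\beta=E[\Lambda(0)-\lambda^*(0)]^2>0$. Measure all errors against $\Lambda$.*

(i) *For any families that satisfy* (a) *and* (c) *and do not use $Z$, $\mathrm{ISE}(\hat h_{cv})/\mathrm{ISE}(\hat h_o)\to1$ almost surely.*

(ii) *The estimator $\hat\lambda^s$ satisfies*

$$\frac{\int_{W_s}(\hat\lambda^s-\Lambda)^2}{\int_{W_s}(\lambda^*-\Lambda)^2}\to1\quad a.s.,\qquad \frac{E\int_{W_s}(\hat\lambda^s-\Lambda)^2}{\inf_{\tilde\lambda}E\int_{W_s}(\tilde\lambda-\Lambda)^2}\to1.$$

*The infimum is over all estimators based on $N$, including those that use the law of $\Lambda$ and the points outside $W_s$.*

The condition $\beta>0$ says only that the pattern does not determine $\Lambda$ exactly. The contexts above grow slowly, and $\hat\lambda^s$ is chosen for its simplicity. Theorem 1 applies equally to more economical families.

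Finally, a randomized version of cross-validation satisfies a MISE bound at each fixed $s$. The bound involves the process only through one moment.

**Theorem 4.** *Assume* (a), (b) *and $\#H_s\ge2$. Draw $\tilde h$ from $H_s$ with probabilities proportional to $\exp\{-\eta\,\mathrm{CV}(h)/2\}$, where $\eta=\{\log\#H_s/(b_s^3r_s^ds^d)\}^{1/2}$. Then, with $A$ depending only on $d$,*

$$s^{-d}E\,\mathrm{ISE}(\tilde h)\le s^{-d}\min_{h\in H_s}\mathrm{MISE}(h)+A\,[1+E\lambda(0)^2]\left(\frac{b_s^3r_s^d\log\#H_s}{s^d}\right)^{1/2}.$$

## 4. Proof of Theorem 1

Call $f(x;\varphi)$ a *test function at scale $s$* if it vanishes for $x\notin W_s$, depends on $\varphi$ only through its restriction to $W_s$, and satisfies

$$|f|\le b_s,\qquad |f(x;\varphi+\delta_y)-f(x;\varphi)|\le2b_s\,k(|x-y|/r_s). \tag{4.1}$$

Its innovation, in the terminology of Baddeley, Turner, Møller and Hazelton (2005), is

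$$I(f)=\sum_{x\in N}f(x;N-\delta_x)-\int f(x;N)\lambda(x)\,dx.$$

Integrands written without arguments are evaluated at $(x;N)$. The theorem rests on the following uniform law of large numbers.

**Lemma 1.** *Let $F_s$ be finite sets of test functions at scale $s$, with $r_s\ge1$, $b_s\ge1$ nondecreasing, and $b_s^3r_s^d\log(s\,\#F_s)=o(s^d)$. Suppose that $E\lambda(0)^2<\infty$ or that $B=\sup_sb_s<\infty$. For $\theta>0$ put*

$$J_s(\theta)=\max_{f\in F_s}\Big[I(f)-\theta\int f^2\Big]^+.$$

*Then $s^{-d}J_s(\theta)\to0$ almost surely and in mean.*

We first deduce the theorem. Expanding the square gives

$$\mathrm{ISE}(h)=\mathrm{CV}(h)+\int_{W_s}\lambda^2+2I(\hat\lambda_h). \tag{4.2}$$

Apply Lemma 1 with $F_s=\{\pm\hat\lambda_h:h\in H_s\}$. For every $h\in H_s$,

$$|I(\hat\lambda_h)|\le\theta\int\hat\lambda_h^2+J_s(\theta)\le2\theta\,\mathrm{ISE}(h)+2\theta\int_{W_s}\lambda^2+J_s(\theta).$$

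Since $\mathrm{CV}(\hat h_{cv})\le\mathrm{CV}(\hat h_o)$, it follows that

$$(1-4\theta)\,\mathrm{ISE}(\hat h_{cv})\le(1+4\theta)\,\mathrm{ISE}(\hat h_o)+8\theta\int_{W_s}\lambda^2+4J_s(\theta). \tag{4.3}$$

By the ergodic theorem, $s^{-d}\int_{W_s}\lambda^2$ has a finite limit. Letting $s\to\infty$, and then $\theta\to0$ along a sequence, gives (3.1).

Two further lemmas are needed to prove Lemma 1. Let $g(x;\varphi)=g_0(\tau_x\varphi)$, where $0\le g_0\le G$ and $g_0$ depends on the pattern only through its restriction to $\{|x|\le R\}$. For a test function $f$ at scale $s$, define the score

$$S_f(\varphi)=\sum_{x\in\varphi}f(x;\varphi-\delta_x)-\int[f(x;\varphi)g(x;\varphi)+\theta f(x;\varphi)^2]\,dx. \tag{4.4}$$

This depends on $\varphi$ only through its restriction to $[-R,s+R)^d$. Also put

$$D(y)=1+\sup_{t\ge1}t^{-d}N(\{x:|x-y|\le t\}).$$

**Lemma 2.** *There is a constant $A_0$, depending only on $d,\theta,G$ and $R$, such that*

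$$|S_f(N+\delta_y)-S_f(N)|\le A_0\,b_s^2r_s^dD(y). \tag{4.5}$$

*Moreover, $D(0)<\infty$ almost surely, and $E[\lambda(0)D(0)]\le A[1+E\lambda(0)^2]$ with $A$ depending only on $d$.*

**Proof of Lemma 2.** Adding $y$ creates one new term in the sum in (4.4), of size at most $b_s$. We have $k(t)\le\sum_{j\ge0}2^{-(j-1)(d+1)}1\{t\le2^j\}$. By (4.1), the old terms therefore change in total by at most

$$2b_s\sum_{x\in N}k(|x-y|/r_s)\le2^{d+3}b_sr_s^dD(y).$$

The integrand in (4.4) changes by at most

$$2b_s(G+2\theta b_s)\,k(|x-y|/r_s)+b_sG\,1\{|x-y|\le R\}.$$

Integrating over $x$ proves (4.5).

Let $Y(x)=N(x+W_1)$. For $t\ge1$,

$$N(\{|x|\le t\})\le\int_{|x|\le t+1}Y\le(4t)^dY^*.$$

Hence $D(0)\le1+4^dY^*<\infty$ almost surely. Now suppose that $E\lambda(0)^2<\infty$, and put $Y_j=\min\{N(W_1),j\}$. By (2.1),

$$EY_j^2\le E[N(W_1)Y_j]\le E\int_{W_1}(Y_j+1)\lambda\le(\|Y_j\|_2+1)\|\lambda(0)\|_2.$$

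Thus $\|Y_j\|_2\le1+\|\lambda(0)\|_2$ for all $j$, and the same bound holds for $N(W_1)$. The maximal theorem and the Cauchy–Schwarz inequality give the last assertion. □

**Lemma 3.** *Let $\eta>0$, and let $w_f(\varphi)$, $f\in F_s$, be probabilities proportional to $\exp\{\eta S_f(\varphi)\}$. Then*

$$\sum_fw_f(N)S_f(N)\ge\max_fS_f(N)-\eta^{-1}\log\#F_s, \tag{4.6}$$

$$E\sum_fw_f(N)I(f)\le4s^dE\big[\lambda(0)\min\{b_s,\,A_0\eta b_s^3r_s^dD(0)\}\big]. \tag{4.7}$$

**Proof of Lemma 3.** We have $\eta\sum w_fS_f=\log\sum e^{\eta S_f}+\sum w_f\log w_f$. The last sum is at least $-\log\#F_s$, which gives (4.6).

By (2.1), the left side of (4.7) equals

$$E\int_{W_s}\sum_f[w_f(N+\delta_y)-w_f(N)]\,f(y;N)\lambda(y)\,dy.$$

Let $\Delta$ be the right side of (4.5). Then $w_f(N+\delta_y)\ge e^{-2\eta\Delta}w_f(N)$ for each $f$, so

$$\sum_f|w_f(N+\delta_y)-w_f(N)|\le2(1-e^{-2\eta\Delta})\le4\min(1,\eta\Delta).$$

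Now use $|f|\le b_s$ and stationarity. □

**Proof of Lemma 1.** We may add the zero function to $F_s$. Fix $\theta,\varepsilon,\gamma>0$. It suffices to prove the lemma for $J_s(2\theta)$.

*Step 1. Local approximation.* Define

$$\psi=\min\{(\lambda-g)^2/(4\theta),\ B|\lambda-g|\},$$

omitting the second term if $B=\infty$. Take for $g_0$ the conditional expectation of $\lambda(0)$ given $Z$ and the points in $\{|x|\le R\}$, truncated at $G$. By martingale convergence, in $L^2$ or in $L^1$ as appropriate, we can fix $R$ and $G$ so that $E\psi(0)\le\gamma$. For every real $t$ with $|t|\le B$,

$$\pm t(\lambda-g)-\theta t^2\le\psi. \tag{4.8}$$

It follows that

$$J_s(2\theta)\le\max_{f\in F_s}S_f(N)+\int_{W_s}\psi,\qquad S_f(N)\le I(f)+\int_{W_s}\psi. \tag{4.9}$$

For $s\ge2$ and $\omega>0$ put

$$\eta_s=\frac{(d+2)\log(s\,\#F_s)}{\varepsilon s^d},\qquad \omega_s=\sup_{t\ge s}A_0\eta_tb_t^3r_t^d,\qquad \xi(\omega)=E[\lambda(0)\min\{B,\omega D(0)\}].$$

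By hypothesis, $\omega_s\to0$. Also $\xi(\omega)\to0$ as $\omega\to0$, by dominated convergence. The dominating variable is $B\lambda(0)$ when $B<\infty$, and otherwise it is $\lambda(0)D(0)$, which is integrable by Lemma 2.

*Step 2. Convergence in mean.* Lemma 3 with $\eta=\eta_s$, together with (4.9), gives

$$s^{-d}EJ_s(2\theta)\le\varepsilon+2\gamma+4\xi(\omega_s).$$

Since $\varepsilon$ and $\gamma$ are arbitrary, convergence in mean follows. The remaining steps prove almost sure convergence.

*Step 3. A random packing.* Fix integers $s_1\ge s_0\ge\max(2,R)$ and $n\ge1$. An *item* is a triple $i=(s,z,f)$ with

$$s_0\le s\le s_1,\qquad z\in\{0,\ldots,n-1\}^d,\qquad f\in F_s.$$

Its size is $s_i=s$ and its cube is $Q_i=z+[-R,s+R)^d$. Define

$$f_i(x;\varphi)=f(x-z;\tau_z\varphi),\qquad S_i(\varphi)=S_f(\tau_z\varphi),$$

$$a_i(\varphi)=\min\big(1,\ \exp\{\eta_s[S_i(\varphi)-2\varepsilon s^d]\}\big).$$

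Then $f_i$ vanishes for $x\notin Q_i$, and $a_i$ depends on the pattern only through its restriction to $Q_i$.

Let the $U_i$ be independent uniform variables on $[0,1]$, independent of $(N,Z)$. Examine the items in a fixed order of nonincreasing size. Item $i$ is *available* if $Q_i$ is disjoint from the cubes of all previously accepted items. It is *accepted* if it is available and $U_i\le a_i(\varphi)$. Let $\mathcal A(\varphi)$ be the set of accepted items, and put

$$T=\sum_{i\in\mathcal A(N)}S_i(N).$$

We shall bound $ET$ from below and from above.

*Step 4. Lower bound.* Call $z$ *bad* if some item $i=(s,z,f)$ has $S_i(N)\ge2\varepsilon s^d$. By stationarity, each $z$ is bad with probability

$$p=P\Big[\max_{f\in F_s}S_f(N)\ge2\varepsilon s^d\ \text{ for some }s_0\le s\le s_1\Big].$$

For such an item $a_i(N)=1$. So either $i$ is accepted or it is unavailable. In both cases $Q_i$ meets $Q_j$ for some accepted $j$ with $s_j\ge s_i$. Both cubes have side at most $3s_j$, so $z$ lies in the closed cube of side $9s_j$ concentric with $Q_j$. That cube contains at most $(10s_j)^d$ lattice points. Therefore

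$$E\sum_{j\in\mathcal A(N)}s_j^d\ge10^{-d}pn^d. \tag{4.10}$$

Items with low scores can be accepted by chance, but they contribute little. If $t=\varepsilon s^d-S_i(N)>0$, then

$$t\,a_i(N)=te^{-\eta_st}e^{-\eta_s\varepsilon s^d}\le\eta_s^{-1}(s\,\#F_s)^{-d-2}\le\frac{\varepsilon}{s^2\,\#F_s},$$

because $\eta_s^{-1}\le\varepsilon s^d$. Given $(N,Z)$, item $i$ is accepted with probability at most $a_i(N)$. Summing over all items gives

$$E\sum_{i\in\mathcal A(N)}[\varepsilon s_i^d-S_i(N)]^+\le\frac{\varepsilon n^d}{s_0-1}.$$

Together with (4.10), this yields

$$ET\ge\varepsilon n^d\Big(10^{-d}p-\frac1{s_0-1}\Big). \tag{4.11}$$

*Step 5. Stability of the packing.* Define

$$u(y)=\sum_{i\in\mathcal A(N)}f_i(y;N),\qquad u'(y)=\sum_{i\in\mathcal A(N+\delta_y)}f_i(y;N),$$

where both packings use the same $U_i$. Each sum has at most one nonzero term. We claim that

$$E\big[\,|u'(y)-u(y)|\ \big|\ N,Z\big]\le2\min\{B,\ \omega_{s_0}D(y)\}. \tag{4.12}$$

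Fix $N$, $Z$ and $y$. Write $a_i=a_i(N)$ and $a_i'=a_i(N+\delta_y)$, so that $a_i=a_i'$ unless $y\in Q_i$. Call $i$ *decisive* if $y\in Q_i$, item $i$ is available in the packing for $N$, and $U_i\le\max(a_i,a_i')$.

By induction, the two packings agree before the first decisive item. Indeed, an item with $y\notin Q_i$ is treated identically in both. An item with $y\in Q_i$ that is not decisive is rejected in both. In particular, if no item is decisive, then $u(y)=u'(y)=0$.

Suppose that $i$ is the first decisive item, and let $s=s_i$. If $U_i\le\min(a_i,a_i')$, both packings accept $i$. No other accepted cube then contains $y$, so $u(y)=u'(y)$. Otherwise we still have $|u'(y)-u(y)|\le2b_s$, because later items have size at most $s$ and $b_s$ is nondecreasing.

The event that $i$ is the first decisive item is the intersection of $\{U_i\le\max(a_i,a_i')\}$ with an event determined by the earlier uniform variables. Given this event, the probability that $U_i>\min(a_i,a_i')$ is

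$$1-\frac{\min(a_i,a_i')}{\max(a_i,a_i')}\le\min\{1,\ \eta_s|S_i(N+\delta_y)-S_i(N)|\}\le\min\{1,\ A_0\eta_sb_s^2r_s^dD(y)\},$$

by (4.5). The conditional mean of $|u'(y)-u(y)|$ on this event is thus at most the right side of (4.12). These events are disjoint for different $i$, so (4.12) follows, with no factor for the number of items or scales.

*Step 6. Upper bound.* Condition on the $U_i$, and apply (2.1) to the bounded function

$$(x,\varphi)\mapsto\sum_{i\in\mathcal A(\varphi+\delta_x)}f_i(x;\varphi).$$

This gives

$$E\sum_{i\in\mathcal A(N)}\ \sum_{x\in N}f_i(x;N-\delta_x)=E\int u'\lambda.$$

The accepted cubes are disjoint, so $\sum_{i\in\mathcal A(N)}(f_ig+\theta f_i^2)=ug+\theta u^2$. Both $u$ and $u'$ vanish outside $W_{n+s_1}$. By (4.8), (4.12) and stationarity,

$$ET=E\int(u'-u)\lambda+E\int[u(\lambda-g)-\theta u^2]\le(n+s_1)^d\,[2\xi(\omega_{s_0})+\gamma]. \tag{4.13}$$

*Step 7. Conclusion.* Combine (4.11) and (4.13), and let $n\to\infty$. We obtain

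$$p\le10^d\Big[\frac{2\xi(\omega_{s_0})+\gamma}{\varepsilon}+\frac1{s_0-1}\Big].$$

The right side does not depend on $s_1$. Letting $s_1\to\infty$ and then $s_0\to\infty$ gives

$$P\Big[\max_{f\in F_s}S_f(N)\ge2\varepsilon s^d\ \text{ for infinitely many }s\Big]\le10^d\gamma/\varepsilon.$$

By the ergodic theorem and Markov's inequality, the limit of $s^{-d}\int_{W_s}\psi$ exceeds $\varepsilon$ with probability at most $\gamma/\varepsilon$. Hence (4.9) implies

$$P\big[\limsup s^{-d}J_s(2\theta)>3\varepsilon\big]\le(10^d+1)\gamma/\varepsilon.$$

The left side does not depend on $\gamma$, so it is zero. Since $\varepsilon$ is arbitrary, Lemma 1 is proven, and with it Theorem 1. □

## 5. Proofs of the remaining results

**Proof of Theorem 2.** Put

$$r=\lfloor r_s\rfloor,\quad q_1=\lfloor\log_2(M_s-1)\rfloor,\quad q_2=\lfloor\log_2s\rfloor,\quad q=\min(\lfloor s/r\rfloor^d,\ q_1+q_2).$$

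Choose disjoint half-open cubes $C_1,\ldots,C_q\subset W_s$ of side $r$ with integer corners. Let $C$ be their union and $v=qr^d$ its volume. Since $q_1+q_2\ge\log_2(sM_s)-3$, the hypothesis gives $\liminf s^{-d}v>0$.

Let $e_s(x)$ be the $s$th binary digit of the fractional part of the first coordinate of $x$. For $\sigma\in\{0,1\}^q$ with $\sigma_j=0$ for $j>q_1$, define

$$\hat\lambda_\sigma(x;\varphi)=2\cdot1\Big\{e_s(x)+\sum_{y\in\varphi\cap C_j}e_s(y)\equiv\sigma_j\pmod 2\Big\},\qquad x\in C_j,$$

and put $\hat\lambda_\sigma=1$ on $W_s\setminus C$. The family consists of these estimators and the constant 1. It has at most $2^{q_1}+1\le M_s$ members, and it satisfies (a) with $b_s=2$. The constant has zero ISE, and every $\hat\lambda_\sigma$ has ISE equal to $v$.

Let $\mathcal E_s$ be the event that $\sum_{y\in N\cap C_j}e_s(y)$ is even for all $j>q_1$. On this event, the vector $\sigma$ of the parities of the $q$ sums indexes a member of the family. For that member, the leave-one-out value is 2 at every point of $N\cap C$. On the other hand, $\hat\lambda_\sigma(\cdot\,;N)$ is 2 on half of $C$ and 0 on the other half. Its score minus the score of the constant is therefore

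$$[2v-4N(C)]-[v-2N(C)]=v-2N(C).$$

By the Poisson tail bound and the Borel–Cantelli lemma, this is almost surely negative for all large $s$. Thus, for large $s$, $\mathrm{ISE}(\hat h_{cv})=v$ whenever $\mathcal E_s$ occurs.

Condition on the numbers of points in all unit lattice cubes. The digits $e_s(y)$, over all points $y$ and all $s$, are then independent fair bits. So the events $\mathcal E_s$ are conditionally independent, with probabilities at least $2^{-q_2}\ge1/s$. By the second Borel–Cantelli lemma, infinitely many of them occur. □

**Proof of Theorem 3.** Assumption (a) holds with $b_s=r_s=m_s$. Since $m_s^2\le\log_2s$ and $\log\#H_s\le s^{1/2}\log(m_s^2+1)$, so does (c).

Taking $u(x,\varphi)=1\{\varphi(\{x\})\ge1\}$ in (2.1) shows that $N$ has no multiple points. Consider the contexts at the origin computed from the unrestricted pattern. As $m$ runs through the powers of two, they generate increasing $\sigma$-fields, which together generate $\sigma(N)$.

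Let $\nu=1$, or let $\nu=2$ if $E\lambda(0)^2<\infty$. Given $\gamma>0$, martingale convergence, truncation and rounding provide a grid-valued function $g_0$ of one of these contexts with $E|g_0(N)-\lambda(0)|^\nu\le\gamma$. Let $g(x)=g_0(\tau_xN)$, and let $g^s(x)$ be the same function computed from the points in $W_s$ alone. For large $s$, $g^s$ is a member of the family. It is bounded uniformly in $s$, and it equals $g$ outside a boundary strip of volume $O(s^{d-1})$.

By the ergodic theorem, $\limsup s^{-d}\int_{W_s}|g^s-\lambda|^\nu$ has mean at most $2\gamma$. The upper limit of the means is also at most $2\gamma$. Since $\gamma$ is arbitrary,

$$s^{-d}\min_{h\in H_s}\int_{W_s}|\hat\lambda_h-\lambda|^\nu\to0\quad\text{a.s. and in mean.} \tag{5.1}$$

For $\nu=2$, combining (5.1), (4.3) and Lemma 1 proves (3.3).

To prove (3.2), define two functions on each set $V(\kappa)$ of positive volume by

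$$\check\lambda=\frac{n(\kappa)}{v(\kappa)},\qquad \bar\lambda=\frac1{v(\kappa)}\int_{V(\kappa)}\lambda.$$

Let $F_s$ consist of all functions of the context with values $\pm1$ on $W_s$. These are test functions with $b_s=1$ and $r_s=m_s$, and $\log\#F_s\le s^{1/2}$. For each $\theta>0$,

$$\int_{W_s}|\check\lambda-\bar\lambda|\le\sum_\kappa\Big|n(\kappa)-\int_{V(\kappa)}\lambda\Big|=\max_{f\in F_s}I(f)\le\theta s^d+J_s(\theta).$$

The bounded case of Lemma 1 shows that the left side is $o(s^d)$ almost surely.

Averaging over the sets $V(\kappa)$ is a contraction in $L^1$ and leaves each $\hat\lambda_h$ unchanged. Hence $\int|\bar\lambda-\lambda|\le2\min_h\int|\hat\lambda_h-\lambda|$, which is $o(s^d)$ almost surely by (5.1). Finally, almost everywhere in $W_s$,

$$|\hat\lambda^s-\lambda|\le|\check\lambda-\lambda|+(\lambda-m_s)^++1/m_s.$$

Apply the ergodic theorem to $(\lambda-t)^+$ for fixed $t$, and then let $t\to\infty$. This shows that the average of $(\lambda-m_s)^+$ over $W_s$ tends to zero almost surely, and (3.2) follows. □

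**Proof of the Corollary.** By (2.2), $\beta=E\Lambda(0)^2-E\lambda^*(0)^2$.

For (i), Lemma 1 applies with either $\Lambda$ or $\lambda^*$ as the conditional intensity. Subtracting the two innovations gives, almost surely and uniformly in $h$,

$$\int\hat\lambda_h(\Lambda-\lambda^*)\le2\theta\int\hat\lambda_h^2+o(s^d),$$

where all integrals are over $W_s$. Consequently,

$$\begin{aligned}\mathrm{ISE}(h)&=\int(\hat\lambda_h-\lambda^*)^2+\int(\Lambda^2-\lambda^{*2})-2\int\hat\lambda_h(\Lambda-\lambda^*)\\&\ge\beta s^d-8\theta\,\mathrm{ISE}(h)-8\theta\int\Lambda^2-o(s^d).\end{aligned}$$

Letting $s\to\infty$ and then $\theta\to0$ shows that $\liminf s^{-d}\,\mathrm{ISE}(\hat h_o)\ge\beta$ almost surely. Theorem 1 with $\lambda=\Lambda$ now gives (i).

For (ii), the ergodic theorem gives $s^{-d}\int(\lambda^*-\Lambda)^2\to\beta$ almost surely. The infimum in the statement equals $\beta s^d$, since conditional expectation minimizes mean square error. Both limits follow from (3.3), applied with $\lambda=\lambda^*$, and the triangle inequality. □

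**Proof of Theorem 4.** Take $g=0$ and $\theta=1/2$ in (4.4), so that $S_{\hat\lambda_h}(N)=-\mathrm{CV}(h)/2$ and $A_0$ depends only on $d$. The probabilities defining $\tilde h$ are then the weights of Lemma 3. By (2.1), $EI(\hat\lambda_h)=0$ for fixed $h$. So (4.2), (4.6) and (4.7) give

$$\begin{aligned}E\,\mathrm{ISE}(\tilde h)&\le E\min_h\mathrm{CV}(h)+E\int_{W_s}\lambda^2+\frac{2\log\#H_s}{\eta}+2E\,I(\hat\lambda_{\tilde h})\\&\le\min_h\mathrm{MISE}(h)+\frac{2\log\#H_s}{\eta}+8A_0\eta\, b_s^3r_s^ds^d\,E[\lambda(0)D(0)].\end{aligned}$$

Substitute the value of $\eta$ and use Lemma 2. □
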